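\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}{{\it Proof.}}{\hspace*{\fill}$\Box$\par\vspace{4mm}}

\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\step}[1]{\par\medskip\emph{#1}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{The duality gap in pricing contingent claims under partial information and short selling constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the superhedging price for a partially informed seller who may borrow freely but may not short certain assets, in finite discrete time on an arbitrary probability space. Dahl left open whether this problem can have a duality gap. We show that it can, and we find all information structures which exclude it. Given at least two risky assets, at least one of them constrained, strong duality holds for all arbitrage-free price processes if and only if, at each intermediate date, the seller either is fully informed or receives a signal with finitely many possible values given her past information. The cases of one asset and of no constraints are settled as well. We also prove that the dual value is always the limit of the quantile hedging prices, and we give an exact price formula for every arbitrage-free market. The seller may or may not observe her cash account. These two models have different duals, which corrects the main theorem of Dahl's paper.
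\end{abstract}

\section{Introduction}

This paper determines when convex duality gives the right price to a seller of a claim $B$ who has partial information and faces short selling constraints. Time is discrete and finite, the scenario space is arbitrary and borrowing is unrestricted. No integrability is required of the prices or the claim.

Dahl~\cite{Dahl} derived a dual of the seller's problem. The main theorem of that paper, Theorem~3.1, states that this dual amounts to maximizing $\E_Q[B]$ over the measures $Q$ under which the optional projections of the prices are martingales (for unconstrained assets) or super-martingales (for constrained assets). Whether there can be a duality gap is left open in \cite[Section~4]{Dahl}.

Two models must be kept apart here. In \cite{Dahl} the seller knows her cash position, while in Kabanov and Stricker~\cite{KS} she need not. The formula with optional projections turns out to be the dual of the second model. It can differ from the dual of the first even when there are only two scenarios, see Example~\ref{ex:two}. We therefore treat both models, each with its own dual.

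The main contribution is a description of the duality gap, together with a classification of the information structures that admit one. The results are as follows.

\begin{itemize}
\item In every market, the dual value is the limit of the quantile hedging prices. It is also the superhedging price after the constraints have been lifted on certain events which do not depend on the claim. In every arbitrage-free market, the seller's actual price is the infimum of the dual values obtained by allowing a positive adapted tolerance in the super-martingale conditions (Theorem~\ref{thm:main}).

\item For a given arbitrage-free market with unobserved cash, we find a necessary and sufficient condition for the formula of \cite{Dahl} to price all claims, bounded or not. With observed cash, the same condition is sufficient for strong duality (Theorem~\ref{thm:market}).

\item For given filtrations, strong duality holds for all arbitrage-free price processes in exactly three cases (Theorem~\ref{thm:info}). The first is that no asset is constrained. The second is that there is one risky asset and cash is observed. The third is that the seller receives \emph{finite news} at each intermediate date: wherever she is not fully informed, what she learns is a signal with conditionally finitely many values. In all other cases there is a gap with bounded prices and a bounded claim, and with two or more risky assets the fundamental theorem of asset pricing fails too.
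\end{itemize}

For instance, there is no gap in an arbitrage-free market if the seller only sees quotes on a finite grid, whatever the hidden prices are. On the other hand, one period of delay can make the price twice the dual value, see Example~\ref{ex:delay}.

Each of the two restrictions is well understood alone. For short selling constraints under full information, see Sch\"urger~\cite{Schurger}, F\"ollmer and Kramkov~\cite{FK} and Napp~\cite{Napp}. For partial information without constraints, Kabanov and Stricker~\cite{KS} prove that absence of arbitrage makes the set of superhedgeable claims closed and yields a martingale measure for the optional projection. Theorem~\ref{thm:info} says exactly when these two theories can be combined. Cuchiero et al.~\cite{CKT} treat continuous time, including long-only trading, but build an $L^p$-closure into their definitions. Bouchard~\cite{Bouchard} considers partial information with transaction costs. Schwab~\cite{Schwab} studies completeness, and points out that the two conventions for cash give different models.

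The general duality theorems of Pennanen and Perkki\"o~\cite{PP,PP2} require a recession cone to be a linear space. In an arbitrage-free market, this means that no admissible strategy with zero gain ever holds a constrained asset. We use their condition as a tool, but our theorems do not assume it.

The closest ideas come from markets with transaction costs and full information. There, Schachermayer~\cite{Sch} showed that absence of arbitrage does not imply closedness. Jacka et al.~\cite{JBW} gave a criterion for closedness, and described the closure, when it is arbitrage-free, by removing the frictions on maximal events. Our lifting of constraints adapts their idea, and our counterexamples use strategies with zero gain in the way theirs do. Quantile hedging is due to F\"ollmer and Leukert~\cite{FL}. Under full information and without constraints, Biagini et al.~\cite{BGR} prove that quantile hedging prices converge to the superhedging price. In our setting, this convergence fails exactly when there is a duality gap.

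Section~\ref{sec:model} presents the models, their duals and two lemmas. The main theorem is proved in Section~\ref{sec:main}. Section~\ref{sec:strong} contains the two characterizations of strong duality and an example, and Section~\ref{sec:concl} concludes. A lemma on $\sigma$-algebras is placed in Appendix~\ref{sec:app}.

\section{The seller's problem and its dual}
\label{sec:model}

Let $(\Omega,\mc F,P)$ be a probability space with filtrations $\mc G_t\subseteq\mc F_t$, $t=0,\dots,T$, which contain the null sets. They represent the seller's information and full information, and $\mc G_0$ is trivial. Relations between random variables or events hold almost surely. The word \emph{adapted} refers to $(\mc G_t)_t$.

The market has a bond with price $1$ and $N$ risky assets. A \emph{price process} is a sequence of $\mc F_t$-measurable $\R^N$-valued random vectors $S(t)$, with $S(0)$ constant. The assets in $I_1\subseteq\{1,\dots,N\}$ cannot be sold short, and $I_2$ consists of the other risky assets. A \emph{claim} is any real-valued random variable.

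For adapted risky holdings $\theta=(\theta(t))_{t=0}^{T-1}$, put $\Delta\theta(t):=\theta(t)-\theta(t-1)$ and
\[
V(\theta):=\sum_{t=0}^{T-1}\theta(t)\cdot\big(S(t+1)-S(t)\big).
\]
The self-financing portfolio with these holdings and initial capital $v$ has terminal value $v+V(\theta)$. Its cash position at time $t$ is $v-S(0)\cdot\theta(0)-\sum_{s=1}^tS(s)\cdot\Delta\theta(s)$. We call $\theta$ a \emph{strategy} if the cost $S(t)\cdot\Delta\theta(t)$ is $\mc G_t$-measurable for all $t\in\mc T$, where $\mc T$ is one of two sets:
\begin{itemize}
\item \emph{Observed cash:} $\mc T=\{1,\dots,T-1\}$. The cash position is then adapted, as in \cite{Dahl}.
\item \emph{Unobserved cash:} $\mc T=\emptyset$. Only the risky holdings must be adapted, as in \cite{KS}.
\end{itemize}
Statements which do not name a model hold for both.

The strategies form a linear space. A strategy is \emph{admissible} if $\theta_j(t)\ge0$ for all $t$ and $j\in I_1$. The market is \emph{arbitrage-free} if every admissible $\theta$ with $V(\theta)\ge0$ has $V(\theta)=0$. Let $C$ be the set of claims $B$ with $B\le V(\theta)$ for some admissible $\theta$. The seller's price and, for $0<\varepsilon<1$, the quantile hedging price are
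\begin{align}
\pi(B)&:=\inf\{v\in\R: B-v\in C\},\label{eq:primal}\\
q_\varepsilon(B)&:=\inf\{v\in\R: P(v+V(\theta)\ge B)\ge1-\varepsilon\mbox{ for some admissible }\theta\}.\nonumber
\end{align}
As usual, $\inf\emptyset=\infty$ and $\sup\emptyset=-\infty$.

We turn to the dual. A \emph{tolerance} is an adapted process $\eta=(\eta_t)_{t=0}^{T-1}$ with values in $[0,1]$. Put $\Sigma:=1+\sum_t|S(t)|$. For $\mc F$-measurable $y=(y_0,\dots,y_T)$ such that each $y_t\Sigma$ is integrable, define the drift
\[
d(t):=\E[y_{t+1}S(t+1)-y_tS(t)\mid\mc G_t],\qquad 0\le t\le T-1.
\]
Let $\mc Y^\eta$ be the set of such $y$ which satisfy
\begin{equation}\label{eq:feas}
\begin{array}{ll}
(i)& y_T\ge0,\quad \E[y_T]=1,\\[2pt]
(ii)& y_t=y_T\mbox{ for }t\notin\mc T,\quad \E[y_t-y_T\mid\mc G_t]=0\mbox{ for }t\in\mc T,\\[2pt]
(iii)& d_i(t)=0\mbox{ for all $t$ and }i\in I_2,\\[2pt]
(iv)& d_j(t)\le\eta_t\,\E[y_T\mid\mc G_t]\mbox{ for all $t$ and }j\in I_1,
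\end{array}
\end{equation}
and set
\[
\beta^\eta(B):=\sup\{\E[y_TB]: y\in\mc Y^\eta,\ y_TB\mbox{ integrable}\}.
\]
The \emph{dual problem} is the case $\eta=0$, for which we write $\mc Y$ and $\beta$.

With observed cash, the dual problem is problem (3) of \cite{Dahl}, with the bond counted among the unconstrained assets as in the proofs given there. Our $y_T$ and $y_t$ are called $y_1$ and $y_2^t$ in \cite{Dahl}. By the tower property, the equations for the bond are equivalent to $\E[y_T]=1$ and the second part of $(ii)$. The multipliers in \cite{Dahl} lie in $L^q$, where $1/p+1/q=1$. For prices and claims in $L^p$ this does not affect the value, by the last statement of Theorem~\ref{thm:main}.

With unobserved cash, put $dQ=y_T\,dP$. Then
\begin{equation}\label{eq:Q}
\beta(B)=\sup_Q\E_Q[B],
\end{equation}
where $Q$ runs over the probability measures $Q\ll P$ which integrate $S$ and $B$, and for which $(\E_Q[S_n(t)\mid\mc G_t])_t$ is a $Q$-martingale for $n\in I_2$ and a $Q$-super-martingale for $n\in I_1$. This is problem (4) of \cite{Dahl}. Thus \cite[Theorem~3.1]{Dahl} asserts that the two models have the same dual value. In general they do not.

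\begin{example}\label{ex:two}\rm
Let $T=2$ and $N=1$, and let $\gamma=\pm1$ be a fair sign. Take $\mc F_1=\mc F=\sigma(\gamma)$, $\mc G_1$ trivial, $S(0)=S(2)=2$, $S(1)=2+\gamma$ and $B=\one_{\{\gamma=1\}}$. For either choice of $I_1$, the only measure in \eqref{eq:Q} is $P$, so the value is $1/2$. With observed cash, $y_0=y_2=2B$, $y_1=1$ is feasible and gives the value $1$. The proof in \cite{Dahl} breaks down where the change of measure formula for $Q$ is applied to $y_2^{T-1}$, which need not be a density of $Q$.
\end{example}

\subsection{Two lemmas}

The first lemma is a version, with a uniform bound, of the closedness argument of \cite{KS,Sch,PP}. The second is a form of an observation of Perkki\"o~\cite{Perkkio}. We prove both. In them, $x=(x_t)_{t=0}^{T-1}$ denotes an adapted $\R^{N+1}$-valued process, and inequalities between vectors are componentwise.

We need two standard facts. A pointwise bounded sequence of $\mc G_t$-measurable random vectors converges along suitable $\mc G_t$-measurable indices $n_1<n_2<\cdots$, see \cite{KS01}. Also, if $\sup_n|g^n|<\infty$, there are convex combinations of $g^n,g^{n+1},\dots$ with constant weights which converge almost surely. This is Mazur's lemma in $L^2$ of an equivalent measure.

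\begin{lemma}\label{lem:closed}
Let $Ax=\sum_tA_tx_t$, where the $A_t$ are $\mc F$-measurable $r\times(N+1)$ matrices. Assume that $Ax\ge0$ implies $Ax=0$.
\begin{enumerate}
\item[(a)] For each random variable $u\ge0$ there is an adapted real-valued process $M\ge0$ with this property: whenever $Ax\ge-u$, there is an adapted $g$ with $Ag=Ax$ and $|g_t|\le M_t$ for all $t$.
\item[(b)] The cone $\Gamma:=\{f: f\le Ax\mbox{ for some }x\}$ of random vectors is closed in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mc N_t$ be the set of values $x_t$ of the processes $x$ which vanish before $t$ and satisfy $Ax=0$. It is stable under $\mc G_t$-measurable linear combinations and under pasting along countable $\mc G_t$-partitions. Hence we can choose $e_1,\dots,e_{N+1}\in\mc N_t$ successively, each with $|e_i|\in\{0,1\}$, orthogonal to its predecessors and with the largest possible support. Put $\Pi_t:=\sum_ie_ie_i^\top$. This matrix maps $\mc G_t$-measurable vectors into $\mc N_t$. It also fixes each $w\in\mc N_t$. Indeed, $w-\Pi_tw\in\mc N_t$ is orthogonal to all $e_i$, and by maximality it is supported where they form a basis.

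Call an adapted $g$ \emph{reduced} if $\Pi_tg_t=0$ for all $t$. Given $x$, subtract for $t=0,1,\dots$ in turn an element of the kernel of $A$ which vanishes before $t$ and removes the $\Pi_t$-component at time $t$. The result is a reduced $g$ with $Ag=Ax$.

Let $R_t(u)$ be the set of reduced $g$ which vanish before $t$ and satisfy $Ag\ge-u$. We show by backward induction on $t$ that $\esssup_{g\in R_t(u)}|g_s|<\infty$ for all $s$ and $u$. The case $t=0$ is then $(a)$. To start, $R_T(u)=\{0\}$.

Assume the statement for $t+1$. If $g\in R_t(u)$ and $|g_t|\le K$, then the part of $g$ after time $t$ lies in $R_{t+1}(u+|A_t|K)$. So it is enough to prove that
\[
G:=\Big\{\esssup_{g\in R_t(u)}|g_t|=\infty\Big\}\in\mc G_t
\]
is null. By pasting, $R_t(u)$ has an element with $|g_t|\ge n$ on $G$. Multiplying it by $\one_G/|g_t|$ gives $g^n\in R_t(u/n)$ with $|g^n_t|=\one_G$. After passing to $\mc G_t$-measurable indices, we may assume that $g^n_t$ converges. The later components are pointwise bounded by the induction hypothesis. Hence convex combinations converge to some $g\in R_t(0)$ with $|g_t|=\one_G$. By assumption $Ag=0$, so $g_t\in\mc N_t$ and $g_t=\Pi_tg_t=0$. Thus $G$ is null.

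For $(b)$, let $f^n\le Ax^n$ and, after passing to a subsequence, $f^n\to f$ almost surely. By $(a)$ with $u=\sup_n|f^n|$, the $x^n$ may be taken pointwise bounded. A limit $x$ of convex combinations satisfies $f\le Ax$.
\end{proof}

\begin{lemma}\label{lem:mean}
Let $w_t$ be integrable random vectors with $\E[w_t\mid\mc G_t]=0$. If $X=\sum_tx_t\cdot w_t$ has an integrable lower bound, then $\E[X]\le0$.
\end{lemma}

\begin{proof}
We use backward induction on $t$ for processes $x$ which vanish before $t$, the case $t=T$ being trivial. Let $G_n:=\{|x_t|\le n\}$. The variable $\one_{G_n}x_t\cdot w_t$ is integrable with mean zero, and the induction hypothesis applies to $\one_{G_n}(X-x_t\cdot w_t)$. Hence $\E[\one_{G_n}X]\le0$, and Fatou's lemma completes the step.
\end{proof}

\section{The main theorem}
\label{sec:main}

We now identify what the dual problem computes, and show how to recover the seller's price from it.

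Index the seller's inequalities by $k=(t,j)$, where $0\le t<T$ and $j\in I_1$, and by $k=*$. Put
\[
a_{t,j}(\theta):=\theta_j(t),\qquad a_*(\theta):=V(\theta).
\]
A \emph{waiver} is a family $D=(D_k)_k$ of events with $D_{t,j}\in\mc G_t$ and $D_*\in\mc F$. It specifies where each inequality is lifted. Unions and inclusions of waivers are componentwise. A strategy is \emph{$D$-admissible} if $\theta_j(t)\ge0$ outside $D_{t,j}$ for all $(t,j)$. Let $C^D$ be the set of claims $B$ such that $B\le V(\theta)$ outside $D_*$ for some $D$-admissible $\theta$, and let $\pi^D(B):=\inf\{v:B-v\in C^D\}$.

We call $D$ \emph{free} if there are strategies $h^n$ such that, for all $k$,
\[
a_k(h^n)=0\mbox{ outside }D_k,\qquad a_k(h^n)\to\infty\mbox{ in probability on }D_k.
\]
We call $D$ \emph{tight} if every strategy $h$ with $a_k(h)\ge0$ outside $D_k$ for all $k$ satisfies $a_k(h)=0$ outside $D_k$ for all $k$.

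\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] Every market has a largest free waiver $D$. It is tight, and $C^D$ is the closure of $C$ in probability. For every claim $B$,
\[
\beta(B)=\pi^D(B)=\lim_{\varepsilon\downarrow0}q_\varepsilon(B),
\]
and $B-\beta(B)\in C^D$ if this value is finite. There is a $y\in\mc Y$ with $y_T>0$ if and only if $P(D_*)=0$.
\item[(b)] If the market is arbitrage-free, then for every claim $B$,
\[
\pi(B)=\inf_{\eta>0}\beta^\eta(B),
\]
where the infimum is over the strictly positive tolerances.
\end{enumerate}
If $S$ and $B$ are integrable, the dual values in (a) and (b) are unchanged when only bounded $y$ are allowed.
\end{theorem}

\begin{proof}
A tolerance corresponds to a fee on the constrained holdings. Put
\[
V^\eta(\theta):=V(\theta)-\sum_t\eta_t\sum_{j\in I_1}\theta_j(t).
\]
Define $C^{D,\eta}$ and \emph{$\eta$-tight} waivers as above, with $V^\eta$ in place of $V$.

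For adapted $x_t=(c_t,\theta(t))\in\R^{N+1}$, let $b_t(x):=c_t+S(t)\cdot\Delta\theta(t)$, $t\in\mc T$. Then $\theta$ is a strategy if and only if $c$ can be chosen so that all $b_t(x)$ vanish. Given $y$ with $y_t=y_T$ for $t\notin\mc T$, write
\[
z_t:=y_t-y_T,\qquad w(t):=y_{t+1}S(t+1)-y_tS(t)-\eta_ty_T\one_{I_1},
\]
where $\one_{I_1}\in\R^N$ is the indicator vector of $I_1$. Since $z_0=z_T=0$, summation by parts gives
\begin{equation}\label{eq:parts}
y_TV^\eta(\theta)-\sum_{t\in\mc T}z_tb_t(x)=\sum_{t=0}^{T-1}\big(\theta(t)\cdot w(t)-c_tz_t\big).
\end{equation}
The proof rests on five claims.

\step{Claim 1:} Let $y\in\mc Y^\eta$, let $\theta$ be a strategy and put $L:=-\sum_t\theta(t)\cdot\E[w(t)\mid\mc G_t]$. If $L\ge0$ and $y_TV^\eta(\theta)$ has an integrable lower bound, then $\E[y_TV^\eta(\theta)+L]\le0$.

\step{Proof of Claim 1:} Choose $c$ so that all $b_t(x)$ vanish. By \eqref{eq:parts},
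\[
y_TV^\eta(\theta)+L=\sum_t\Big(\theta(t)\cdot\big(w(t)-\E[w(t)\mid\mc G_t]\big)-c_tz_t\Big),
\]
and Lemma~\ref{lem:mean} applies.

\step{Claim 2:} Let $D$ be $\eta$-tight. Then $C^{D,\eta}$ is closed in probability. If $B-v\notin C^{D,\eta}$, there is a $y\in\mc Y^\eta$ such that $y_TB$ is integrable and $\E[y_TB]>v$. This $y$ can be taken bounded if $S$ and $B$ are integrable.

\step{Proof of Claim 2:} Let $Ax$ be the vector with components
\[
\one_{D_*^c}V^\eta(\theta),\qquad \one_{D_{t,j}^c}\theta_j(t)\ \mbox{ for all }(t,j),\qquad \pm b_t(x)\ \mbox{ for }t\in\mc T.
\]
Since $D$ is $\eta$-tight, Lemma~\ref{lem:closed} applies to $A$. Let $f_B$ have first component $\one_{D_*^c}B$ and all other components zero. Then $B\in C^{D,\eta}$ if and only if $f_B\in\Gamma$. So $C^{D,\eta}$ is closed.

Choose a random variable $0<\rho\le1$ with $\rho(\Sigma+|B|)$ integrable, taking $\rho=1$ if possible. The convex cone $\Gamma\cap L^1(\rho\,dP)$ is closed in $L^1(\rho\,dP)$ and does not contain $f_{B-v}$. By the Hahn--Banach theorem there is a random vector $\mu$, with $\mu/\rho$ bounded, such that
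\[
\E[\mu\cdot f]\le0<\E[\mu\cdot f_{B-v}]
\]
for all $f$ in this cone. The cone contains all bounded $f\le0$, and it contains $\pm Ax$ for bounded $x$. Hence $\mu\ge0$ and $\E[\mu\cdot Ax]=0$ for bounded $x$. Collecting terms, we can write
\[
\mu\cdot Ax=y_TV^\eta(\theta)+\sum_{t,j}\xi_{t,j}\theta_j(t)-\sum_{t\in\mc T}z_tb_t(x),
\]
where $y_T\ge0$, $\xi_{t,j}\ge0$ and $\E[y_T(B-v)]>0$. Rescale so that $\E[y_T]=1$. Put $y_t:=y_T+z_t$ for $t\in\mc T$ and $y_t:=y_T$ otherwise. Inserting \eqref{eq:parts} and varying $c_t$ and $\theta(t)$, we obtain
\[
\E[z_t\mid\mc G_t]=0,\qquad \E[w_i(t)\mid\mc G_t]=0,\qquad \E[w_j(t)\mid\mc G_t]=-\E[\xi_{t,j}\mid\mc G_t]\le0
\]
for $i\in I_2$ and $j\in I_1$. Thus $y\in\mc Y^\eta$.

\step{Claim 3:} Let $D$ be tight and let $u\ge0$ be a random variable. There is an adapted $M\ge0$ such that, for each strategy $h$ with $a_k(h)\ge-u$ outside $D_k$ for all $k$, some strategy $g$ satisfies
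\begin{equation}\label{eq:bound}
|g(t)|\le M_t\mbox{ for all }t,\qquad a_k(g)=a_k(h)\mbox{ outside $D_k$ for all }k.
\end{equation}
Moreover, $D$ contains every free waiver.

\step{Proof of Claim 3:} The first statement is Lemma~\ref{lem:closed}$(a)$ for the map $A$ above, with $\eta=0$. Let $D'$ be free, with sequence $h^n$. Along a subsequence the convergence is almost sure, so $u:=\sup_{n,k}a_k(h^n)^-$ is finite. By \eqref{eq:bound}, $\sup_n|a_k(h^n)|<\infty$ outside $D_k$. Hence $D'_k\subseteq D_k$.

\step{Claim 4:} There is a waiver $D$ which is free and tight, and such that
\begin{equation}\label{eq:slack}
y_T=0\mbox{ on }D_*\quad\mbox{and}\quad d_j(t)=0\mbox{ on }D_{t,j}\qquad\mbox{for all $y\in\mc Y$ and all }(t,j).
\end{equation}

\step{Proof of Claim 4:} Consider the class of free waivers which satisfy \eqref{eq:slack}. It contains the empty waiver. It is stable under finite unions, because the corresponding sequences can be added. It is also stable under unions of increasing sequences $(D^m)_m$. To see this, take from the sequence for $D^m$ a member $g^m$ with $P(D^m_k\cap\{a_k(g^m)<m\})\le1/m$ for all $k$. Then $(g^m)_m$ shows that the union is free. Maximizing $\sum_kP(D_k)$ now gives a largest element $D$ of the class. Let $h^n$ be its sequence.

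To prove tightness, let $h$ be a strategy with $a_k(h)\ge0$ outside $D_k$ for all $k$, and put $D'_k:=D_k\cup\{a_k(h)>0\}$. Choose $n_m$ such that
\[
P\big(D_k\cap\{a_k(mh+h^{n_m})<m\}\big)\le1/m\quad\mbox{for all }k.
\]
Outside $D_k$ we have $a_k(mh+h^{n_m})=m\,a_k(h)$. So these strategies show that $D'$ is free.

Next, let $y\in\mc Y$. By \eqref{eq:slack}, the variables $y_TV(h)$ and $-h_j(t)d_j(t)$ are non-negative. By Claim 1 they all vanish, so $D'$ satisfies \eqref{eq:slack}. Maximality gives $D'=D$, which means that $D$ is tight.

\medskip
From now on $D$ is this waiver. By Claim 3, it is the largest free waiver.

\step{Claim 5:} If $B\in C^D$, there are admissible $\theta^n$ with $P(V(\theta^n)\ge B)\to1$.

\step{Proof of Claim 5:} Let $\theta$ be $D$-admissible with $V(\theta)\ge B$ outside $D_*$, and put $g^n:=\theta+h^n$. Since $D$ is free, the probability of
\[
\Omega_n:=\{V(g^n)\ge B\mbox{ and }g^n_j(t)\ge0\mbox{ for all }(t,j)\}
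\]
tends to $1$. Let $\tau$ be the first $t$ such that $g^n_j(t)<0$ for some $j\in I_1$, with $\tau=T$ if there is none. This is a stopping time for $(\mc G_t)_t$. Stop trading just before it, that is, put $\theta^n(t):=g^n(t\wedge(\tau-1))$ with $g^n(-1):=0$. Then $\Delta\theta^n(t)=\one_{\{\tau>t\}}\Delta g^n(t)$, so $\theta^n$ is a strategy. It is admissible, and it equals $g^n$ on $\Omega_n$.

\step{Proof of (a):} In Claim 5, the claims $B\wedge V(\theta^n)\in C$ converge to $B$ in probability. Since $C^D$ is closed and contains $C$, it is the closure of $C$.

Claim 5 also gives $q_\varepsilon(B)\le\pi^D(B)$. Conversely, if $v>q_\varepsilon(B)$ for all $\varepsilon$, then $B-v$ is in the closure of $C$, so $\pi^D(B)\le v$. Hence $q_\varepsilon(B)\uparrow\pi^D(B)$.

Suppose that $B-v\le V(\theta)$ outside $D_*$, where $\theta$ is $D$-admissible. Let $y\in\mc Y$ with $y_TB$ integrable. By \eqref{eq:slack}, $L\ge0$ and $y_TV(\theta)\ge y_T(B-v)$, so Claim 1 gives $\E[y_TB]\le v$. Together with Claim 2, this shows that
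\[
B-v\in C^D\iff\beta(B)\le v.
\]
Hence $\beta(B)=\pi^D(B)$, and the infimum is attained when finite.

If some $y\in\mc Y$ has $y_T>0$, then $D_*$ is null by \eqref{eq:slack}. Conversely, let $D_*$ be null. For each event $E$ of positive probability, tightness gives $\one_E\notin C^D$. By Claim 2, $\E[y_T\one_E]>0$ for some $y\in\mc Y$. Every sequence in $\mc Y$ has a countable convex combination in $\mc Y$ with strictly positive weights, chosen small enough to preserve integrability. So some $y\in\mc Y$ has a maximal event $\{y_T>0\}$, and this event must be $\Omega$.

\step{Proof of (b):} Let $\eta>0$, and let $\theta$ be admissible with $V^\eta(\theta)\ge0$. Then $V(\theta)\ge0$, so $V(\theta)=0$. Hence the fees vanish, and $\theta_j(t)=0$ for all $(t,j)$. Thus the empty waiver is $\eta$-tight. Claims 1 and 2 give
\[
\beta^\eta(B)=\inf\{v: v+V^\eta(\theta)\ge B\mbox{ for some admissible }\theta\}\ge\pi(B).
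\]
On the other hand, let $v+V(\theta)\ge B$ with $\theta$ admissible. For $0<\varepsilon<1$, the tolerance $\eta_t:=\varepsilon/(1+\sum_{j\in I_1}\theta_j(t))$ gives $\beta^\eta(B)\le v+T\varepsilon$. This proves $(b)$.

The statement on bounded $y$ follows from the last part of Claim 2.
\end{proof}

By part $(a)$, a finite duality gap equals $\pi(B)-\lim_{\varepsilon\downarrow0}q_\varepsilon(B)$. It is the extra capital needed to pass from an arbitrarily small probability of loss to no risk of loss.

\section{Strong duality}
\label{sec:strong}

In this section we decide when the gap vanishes, first for a given market and then for a given pair of filtrations. We say that \emph{strong duality} holds if $\pi(B)=\beta(B)$ for every claim $B$, the infimum in \eqref{eq:primal} is attained when it is finite, and some $y\in\mc Y$ has $y_T>0$. Throughout, $D$ is the waiver of Theorem~\ref{thm:main}.

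A \emph{null strategy} is an admissible $h$ with $V(h)=0$. Any sequence of null strategies has a combination with strictly positive constant weights which converges almost surely, and the sum is again null. Hence there is a null strategy $\bar h$ for which all the events $Z_{t,j}:=\{\bar h_j(t)>0\}$ are maximal. Put $Z_*:=\emptyset$. The sequence $n\bar h$ shows that $Z$ is free, so $Z\subseteq D$.

\begin{lemma}\label{lem:repair}
Assume that the market is arbitrage-free, and that every $Z$-admissible strategy can be made admissible by adding a null strategy. Then $C$ is closed in probability and strong duality holds.
\end{lemma}

\begin{proof}
Let $\theta$ be $Z$-admissible with $V(\theta)\ge0$, and let $h$ be null with $\theta+h$ admissible. Since there is no arbitrage, $\theta+h$ is null. So $V(\theta)=0$, and $\theta_j(t)=(\theta+h)_j(t)-h_j(t)=0$ outside $Z_{t,j}$. Thus $Z$ is tight, and $D=Z$ by Claim 3. The assumption gives $C^Z=C$, and Theorem~\ref{thm:main}$(a)$ applies.
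\end{proof}

Say that the null strategies are \emph{scalable} if, for every null $h$, every $(t,j)$ and every $\mc G_t$-measurable $\lambda\ge0$, there is a null $h'$ with $h'_j(t)\ge\lambda h_j(t)$. This is trivially so under the linearity condition of \cite{PP}, where $h_j(t)=0$.

\begin{theorem}\label{thm:market}
Let the market be arbitrage-free. If the null strategies are scalable, then strong duality holds. With unobserved cash, the following are equivalent:
\begin{enumerate}
\item[(i)] The null strategies are scalable.
\item[(ii)] Strong duality holds.
\item[(iii)] $C$ is closed in probability.
\item[(iv)] $\pi(B)=\beta(B)$ for every claim $B$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume scalability, in either model, and let $\theta$ be $Z$-admissible. For each $(t,j)$, scale $\bar h$ by $\lambda=\one_{Z_{t,j}}\theta_j(t)^-/\bar h_j(t)$. Adding the resulting null strategies to $\theta$ makes it admissible. So Lemma~\ref{lem:repair} gives $(ii)$ and $(iii)$. Each of these implies $(iv)$, the second by Theorem~\ref{thm:main}.

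Now assume $(iv)$ with unobserved cash, so that every adapted process is a strategy. Let $\kappa\ge0$ be any adapted process. Take $M$ from Claim 3 with $u=1$, and put $K:=\sum_tM_t|S(t+1)-S(t)|$. Define
\[
\theta_j(t):=-(\kappa_t+M_t)\one_{D_{t,j}}\ \ (j\in I_1),\qquad\theta_i(t):=0\ \ (i\in I_2).
\]
The claim $B:=V(\theta)+(1+K)\one_{D_*}$ lies in $C^D$, so $\pi(B)=\beta(B)\le0$. Hence $1+V(\theta')\ge B$ for some admissible $\theta'$. The strategy $h:=\theta'-\theta$ satisfies
\[
h_j(t)\ge(\kappa_t+M_t)\one_{D_{t,j}},\qquad V(h)\ge-1+(1+K)\one_{D_*}.
\]
Choose $g$ as in \eqref{eq:bound} and put $h':=h-g$. Then $a_k(h')=0$ outside $D_k$, $h'_j(t)\ge\kappa_t$ on $D_{t,j}$ and $V(h')\ge0$ on $D_*$. So $h'$ is admissible with non-negative gain, and therefore null. Since $Z\subseteq D$ and $\kappa$ was arbitrary, $(i)$ follows.
\end{proof}

We now fix the filtrations and let the prices vary. The events of the form
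\[
\{0<P(E\mid\mc G_t)<1\},\qquad E\in\mc F_t,
\]
are stable under countable unions, as one sees by pasting the sets $E$ along a $\mc G_t$-partition. Let $U_t\in\mc G_t$ be the largest of them. Outside $U_t$, each $E\in\mc F_t$ coincides with $\{P(E\mid\mc G_t)=1\}$. So $U_t$ is the event on which the seller is not fully informed at time $t$.

We say that the seller receives \emph{finite news} at time $t\ge1$ if there is a $\mc G_t$-measurable signal $\nu$ with values in $\{1,2,\dots\}$ such that
\begin{itemize}
\item $\nu$ is bounded by a finite $\mc G_{t-1}$-measurable random variable, and
\item $\mc G_t$ and $\mc G_{t-1}\vee\sigma(\nu)$ have the same trace on $U_t$.
\end{itemize}
This holds, for example, if $\mc G_t=\mc F_t$, or if $\mc G_t$ is generated by a finite partition.

\begin{theorem}\label{thm:info}
Fix the two filtrations, $N\ge1$, $I_1$ and one of the two models. The following are equivalent:
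\begin{enumerate}
\item[(i)] At least one of these conditions holds: $I_1=\emptyset$; $N=1$ and cash is observed; the seller receives finite news at each time $t=1,\dots,T-1$.
\item[(ii)] Strong duality holds for every arbitrage-free price process.
\item[(iii)] For every price process with values in $[1,3]^N$ for which $y\equiv1$ is dual feasible, $\pi(B)=\beta(B)$ for all claims with $0\le B\le2$.
\end{enumerate}
If $N\ge2$, they are also equivalent to:
\begin{enumerate}
\item[(iv)] Every arbitrage-free price process with values in $[1,3]^N$ admits a $y\in\mc Y$ with $y_T>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
A market with $y\equiv1$ dual feasible is arbitrage-free, by Claim 1. So $(ii)$ implies $(iii)$ and $(iv)$. In Steps 1--3 the market is arbitrage-free, and we prove that $(i)$ implies $(ii)$. If $I_1=\emptyset$, scalability is vacuous and there is nothing more to show. Steps 4 and 5 give the converses.

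\step{Step 1: Splitting a null strategy.} Let $h$ be null, let $1\le t<T$ and put
\[
X_t(h):=\sum_{s<t}h(s)\cdot(S(s+1)-S(s)).
\]
For $G\in\mc G_t$, write $h^G(s):=\one_G\one_{\{s\ge t\}}h(s)$. Suppose that $\one_GS(t)$ and $\one_GX_t(h)$ are $\mc G_t$-measurable. We show that $\lambda h^G$ is null for every $\mc G_t$-measurable $\lambda\ge0$.

For $G'\subseteq G$ in $\mc G_t$, both $h^{G'}$ and $h-h^{G'}$ are admissible strategies. Their gains are $-\one_{G'}X_t(h)$ and $\one_{G'}X_t(h)$. Take $G'=G\cap\{X_t(h)<0\}$ and then $G'=G\cap\{X_t(h)>0\}$. As there is no arbitrage, $X_t(h)=0$ on $G$. So $\lambda h^G$ is an admissible strategy with gain zero.

\step{Step 2: Finite news.} We prove the following by induction on $t$. For every null $h$ and every $\mc G_t$-measurable $\lambda\ge0$, there is a null $h'$ with
\[
h'_j(s)\ge\lambda h_j(s)\qquad\mbox{for all }s\ge t,\ j\in I_1.
\]
For $t=0$, $\lambda$ is constant and we take $h'=\lambda h$. Let $t\ge1$. By Lemma~\ref{lem:news}$(a)$, there is a $\mc G_{t-1}$-measurable $\lambda'\ge0$ with $\lambda\le\lambda'$ on $U_t$. Let $h''$ be given by the induction hypothesis for $\lambda'$. Step 1 applies to $G=U_t^c$, and $h':=h''+\lambda h^G$ is as required. So the null strategies are scalable, and Theorem~\ref{thm:market} applies.

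\step{Step 3: One asset and observed cash.} Let $I_1=\{1\}$. We verify the assumption of Lemma~\ref{lem:repair}, removing the short positions of a $Z$-admissible $\theta$ one date at a time. Adding a null strategy never lowers a holding. At time $0$, add a constant multiple of $\bar h$.

Suppose that $t\ge1$ and $\theta(s)\ge0$ for $s<t$. Put $G:=\{\theta(t)<0\}\subseteq Z_{t,1}$. On $G$ we have $\Delta\theta(t)\ne0$. The cost of this trade is $\mc G_t$-measurable, and hence so is $\one_GS(t)$. The same is then true of $\one_GX_t(\bar h)$, because
\[
X_t(\bar h)=\bar h(t-1)S(t)-\bar h(0)S(0)-\sum_{s=1}^{t-1}S(s)\Delta\bar h(s).
\]
By Step 1, $\lambda\bar h^G$ with $\lambda=\one_G\theta(t)^-/\bar h(t)$ is null. Adding it makes $\theta(t)$ non-negative.

\step{Step 4: A duality gap.} Assume that $(i)$ fails. We may assume that $1\in I_1$. Either $N\ge2$ or cash is unobserved, and finite news fails at some $t\in\{1,\dots,T-1\}$. By Lemma~\ref{lem:news}$(b)$, there are $F\in\mc G_{t-1}$ with $P(F)>0$ and a $\mc G_t$-measurable $\lambda\ge1$ such that
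\begin{equation}\label{eq:unb}
P(F'\cap U_t\cap\{\lambda>\kappa\})>0
\end{equation}
for all non-null $F'\subseteq F$ in $\mc G_{t-1}$ and all finite $\mc G_{t-1}$-measurable $\kappa$.

Choose $E\in\mc F_t$ such that $p:=P(E\mid\mc G_t)$ lies in $(0,1)$ on $U_t$. After replacing $E$ by its complement on $\{p<1/2\}$, we have $1/2\le p<1$ on $U_t$. Put
\[
G:=F\cap U_t,\qquad\gamma:=\one_G(\one_E-p).
\]
Then $\E[\gamma\mid\mc G_t]=0$ and $-1<\gamma\le1/2$. Define
\[
S_1(s):=2-\frac\gamma\lambda\one_{\{s=t\}},\qquad S_2(s):=2-\frac\gamma\lambda\one_{\{s\ge t\}}.
\]
Any further assets have constant price $2$ and are omitted from the notation. If $N=1$, omit asset $2$ as well. The prices lie in $[1,3]$, and $y\equiv1$ is dual feasible. The gains are
\[
V(\theta)=(\theta_1(t)-\kappa)\frac\gamma\lambda,\qquad\mbox{where }\kappa:=\theta_1(t-1)+\theta_2(t-1).
\]

Let $B:=1-\gamma$. Holding one unit of asset $1$ at all times is a null strategy, so $D_{s,1}=\Omega$ for all $s$. Consider the holdings which are zero before $t$ and $(-\lambda,\lambda)$ from time $t$ on. They form a strategy, since for $N\ge2$ the trade costs nothing and for $N=1$ cash is unobserved. This strategy is $D$-admissible and has gain $-\gamma$. Hence $\beta(B)\le1$ by Theorem~\ref{thm:main}.

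Now let $v+V(\theta)\ge B$ with $\theta$ admissible. On $G\setminus E$ we have $\gamma=-p$, so $B\ge3/2$ and $V(\theta)\le|\kappa|/\lambda$. By \eqref{eq:unb}, the event $G\cap\{|\kappa|/\lambda<\varepsilon\}\in\mc G_t$ is non-null for each $\varepsilon>0$. Since $p<1$ on this event, it meets $E^c$ with positive probability. Therefore $v\ge3/2$. So $\pi(B)\ge3/2$, and $(iii)$ fails.

\step{Step 5: No strictly positive dual solution.} Assume in addition that $N\ge2$. Keep $S_1$, and replace the second price by
\[
S_2(s):=2+\big(\gamma+\tfrac14\one_G\big)\one_{\{s\ge t\}}.
\]
With $a:=\theta_1(t-1)$ and $b:=\theta_2(t-1)$, the gains are
\[
V(\theta)=\tfrac14b\one_G+w\gamma,\qquad w:=b+(\theta_1(t)-a)/\lambda.
\]
Let $\theta$ be admissible with $V(\theta)\ge0$. Since $b$ and $w$ are $\mc G_t$-measurable and $0<p<1$ on $G$,
\[
b/4+w(1-p)\ge0\quad\mbox{and}\quad b/4-wp\ge0\qquad\mbox{on }G.
\]
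Averaging with weights $p$ and $1-p$ gives $b\ge0$ on $G$. The second inequality then gives $b-a/\lambda\le w\le b/2$, so $b\lambda\le2a$ on $G$. By \eqref{eq:unb}, the event $F\cap\{b>0\}$ must be null. Hence $b=0$ on $G$, and the two inequalities force $w=0$ on $G$. So $V(\theta)=0$, and the market is arbitrage-free.

As before, $D_{s,1}=\Omega$ for all $s$. Hold $(0,1)$ before time $t$ and $(-\lambda,0)$ from time $t$ on. The trade costs $-2\lambda-2-\one_G/4$, which is $\mc G_t$-measurable. This is therefore a $D$-admissible strategy in both models, and its gain is $\one_G/4$. Since $D$ is tight, $G\subseteq D_*$. By Theorem~\ref{thm:main}, no $y\in\mc Y$ has $y_T>0$. So $(iv)$ fails.
\end{proof}

\begin{remark}\rm
The equality of the two dual values asserted in \cite[Theorem~3.1]{Dahl} holds for all price processes and claims if and only if $\mc G_t=\mc F_t$ for $1\le t<T$. In that case the two models have the same strategies, so Theorem~\ref{thm:main}$(a)$ gives equality.

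Otherwise, some $U_t$ is non-null. Define $\gamma$ as in Step 4 with $F=\Omega$, let $S_1(t)=2-\gamma$, let all other prices be $2$, and take $B=1-\gamma$. Then $V(\theta)=\gamma\Delta\theta_1(t)$. With observed cash this must be $\mc G_t$-measurable, hence zero, so $\beta(B)=\lim_{\varepsilon\downarrow0}q_\varepsilon(B)\ge3/2$. With unobserved cash, holding one unit until time $t$ gives $\beta(B)\le1$.
\end{remark}

\begin{remark}\rm
Theorem~4.3 of \cite{Dahl} concerns a seller who cannot borrow either. We neither use nor extend it. Its formula needs a correction even under full information. If $T=1$, $S(0)=2$, $S(1)\in\{1,3\}$ and $B=\one_{\{S(1)=3\}}$, then the price without borrowing is $2/3$, while the supremum over super-martingale measures is $1/2$.
\end{remark}

\begin{example}\label{ex:delay}\rm
We illustrate the results with one period of delay and unobserved cash. Let $T=3$, $N=1$ and $I_1=\{1\}$. Let $\zeta$ be uniform on $(-1,1)$, let $\gamma$ be an independent fair sign, and put
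\[
S(0)=3,\qquad S(1)=3+\zeta,\qquad S(2)=3+\zeta-|\zeta|\gamma,\qquad S(3)=3+\zeta.
\]
The filtration $(\mc F_t)_t$ is generated by $S$. The seller sees each price one period late, so $\mc G_1$ is trivial and $\mc G_2=\sigma(\zeta)$. Finite news fails at time $2$. Consider the digital claim $B=\one_{\{S(2)>S(1)\}}=\one_{\{\gamma=-1\}}$.

The measure $P$ is feasible in \eqref{eq:Q}. Any feasible $Q$ satisfies $\E_Q[|\zeta|\gamma]\ge0$ and $|\zeta|\,\E_Q[\gamma\mid\zeta]\le0$, so $\E_Q[\gamma\mid\zeta]=0$. Hence $\beta(B)=1/2$.

The gain of a strategy is $\theta(0)\zeta+(\theta(2)-\theta(1))|\zeta|\gamma$. For admissible $\theta$, it is at most $(\theta(0)+\theta(1))|\zeta|$ on $\{B=1\}$. Since $\theta(0)$ and $\theta(1)$ are constants, $\pi(B)=1$.

Both parts of Theorem~\ref{thm:main} can be seen directly. With capital $1/2$, the strategy $\theta(0)=0$, $\theta(1)=n$, $\theta(2)=(n-1/(2|\zeta|))^+$ replicates $B$ except on an event of probability $1/(2n)$. Shares bought at time $1$ take the place of a short sale at time $2$, but no fixed number of them is always enough. Finally, for each $\eta>0$, the measure $P(\,\cdot\mid\gamma=-1,\ |\zeta|<\eta_1)$ satisfies \eqref{eq:feas}. So $\beta^\eta(B)=1$, which is the seller's price.
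\end{example}

\section{Conclusions}
\label{sec:concl}

Partial information and short selling constraints can together produce a duality gap in an arbitrage-free market, although neither does so alone. Theorem~\ref{thm:main} identifies the dual value in every market and the seller's price in every arbitrage-free market. Theorem~\ref{thm:info} lists the information structures for which the two always agree.

For a single market, the criterion of Theorem~\ref{thm:market} is exact when cash is unobserved. With observed cash we have only proved that it is sufficient, and it would be interesting to find an equally explicit exact criterion. Borrowing constraints are another natural next step.

\appendix

\section{Finite news and conditional boundedness}
\label{sec:app}

The following dichotomy was used in Theorem~\ref{thm:info}. Its proof is based on conditional atoms, a notion studied by Hanen and Neveu~\cite{HN}.

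\begin{lemma}\label{lem:news}
Let $1\le t<T$.
\begin{enumerate}
\item[(a)] If the seller receives finite news at time $t$, then every finite $\mc G_t$-measurable $\lambda\ge0$ is bounded on $U_t$ by a finite $\mc G_{t-1}$-measurable $\lambda'\ge0$.
\item[(b)] Otherwise, there are a non-null $F\in\mc G_{t-1}$ and a finite $\mc G_t$-measurable $\lambda\ge1$ with property \eqref{eq:unb}.
\end{enumerate}
\end{lemma}

\begin{proof}
$(a)$ Let $K$ be a $\mc G_{t-1}$-measurable bound for $\nu$. On $U_t\cap\{\nu=n\}$, $\lambda$ equals some $\mc G_{t-1}$-measurable $\lambda_n\ge0$. Take $\lambda':=\max_{n\le K}\lambda_n$.

$(b)$ All events below belong to $\mc G_t$. Write $U:=U_t$ and $p_E:=P(E\mid\mc G_{t-1})$. For an event $W$, let $\mc E(W)$ be the family of $E\subseteq W$ with $\{p_E>0\}=\{p_W>0\}$, and put $\delta_W:=\essinf_{E\in\mc E(W)}p_E$. This family is stable under pasting along countable $\mc G_{t-1}$-partitions. For any $E\subseteq W$, pasting $E$ on $\{p_E>0\}$ with $W$ elsewhere shows that
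\begin{equation}\label{eq:delta}
p_E\ge\delta_W\quad\mbox{on }\{p_E>0\}.
\end{equation}

Let $F:=\{p_U>0,\ \delta_U=0\}$, and suppose first that $P(F)>0$. By pasting, there are $E_n\subseteq U\cap F$ with $0<p_{E_n}\le2^{-n}$ on $F$. Then $\lambda:=1+\sum_nn\one_{E_n}$ is integrable. Given $F'$ and $\kappa$, choose $n$ such that $F'\cap\{\kappa\le n\}$ is non-null. This event meets $E_n$ with positive probability, which proves \eqref{eq:unb}.

It remains to show that $P(F)=0$ implies finite news. Put $W_1:=U$. Given $W_n\subseteq U$, \eqref{eq:delta} yields $\delta_{W_n}\ge\delta_U>0$ on $\{p_{W_n}>0\}$. Choose $E_n\in\mc E(W_n)$ with $p_{E_n}<2\delta_{W_n}$ on this event, and put $W_{n+1}:=W_n\setminus E_n$.

If $E\subseteq E_n$, then by \eqref{eq:delta} the variables $p_E$ and $p_{E_n\setminus E}$ are nowhere both positive. Hence $E=E_n\cap\{p_E>0\}$. So $\mc G_t$ and $\mc G_{t-1}$ have the same trace on $E_n$.

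On $\{p_{W_n}>0\}$, the disjoint events $E_1,\dots,E_n$ each have conditional probability at least $\delta_U$. Therefore $W_n\subseteq\{n\delta_U\le1\}$, and the $E_n$ partition $U$. Let $\nu:=n$ on $E_n$ and $\nu:=1$ outside $U$. This signal is bounded by $1/\delta_U$ on $\{p_U>0\}$ and by $1$ elsewhere, so the seller receives finite news.
\end{proof}

\end{document}
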